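\documentclass[11pt]{article}

\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\Xbf}{\mathbf X}
\newcommand{\Wbf}{\mathbf W}
\newcommand{\xbf}{\mathbf x}
\newcommand{\ybf}{\mathbf y}
\newcommand{\zbf}{\mathbf z}
\newcommand{\mbf}{\mathbf m}
\DeclareMathOperator{\diag}{diag}

\title{Extremal increments of H\"usler-Reiss distributions:\\
an elementary proof of the Gaussian limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Threshold methods for the H\"usler-Reiss model rest on a theorem of Engelke,
Malinowski, Kabluchko and Schlather: in the max-domain of attraction of this
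model, the increments with respect to a large component are asymptotically
Gaussian. Existing proofs establish convergence to the exponent measure,
identify this measure and integrate it. We show that all three steps can be
omitted. The conditional distribution function of the observation converges to
a difference of two values of the logarithm of the H\"usler-Reiss distribution
function, and inclusion-exclusion turns this difference into the distribution
function of a Gaussian vector shifted by an independent exponential variable.
Both parts of the original theorem follow under the original assumptions.
\end{abstract}

\section{Introduction}

Multivariate extremes can be described through componentwise maxima or through
the single observations that exceed a high threshold. In the first description
the limits are max-stable, a prominent example being the distribution of
\citet{hue1989}, which also gives the finite-dimensional margins of
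Brown-Resnick processes (cf.\ \citet{kab2009}). In the second, the limit depends
on what counts as an exceedance. \citet{roo2006} require that some component be
large and arrive at multivariate generalized Pareto distributions.
\citet{eng2015} fix the large component and subtract it from the others. Their
main result (Theorem~3.3 of the arXiv version, whose numbering we use) says that
these \emph{extremal increments} are asymptotically Gaussian throughout the
max-domain of attraction (MDA) of a H\"usler-Reiss distribution. Its second part
gives the limit of the bivariate increment when either component is large. The
result leads to explicit estimators, and the Gaussian structure is central to
H\"usler-Reiss graphical models (cf.\ \citet{eng2020}).

\medskip

The proofs that we know of all pass through the exponent measure $\mu$, an
infinite measure on $[-\infty,\infty)^{k+1}\setminus\{-\boldsymbol\infty\}$.
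First, the MDA condition is converted into vague convergence to $\mu$
(Prop.~5.17 in \citet{res2008}), which applies to sets with $\mu$-null boundary.
Second, $\mu$ is identified. Third, it is integrated over the sets on which the
increments lie below given levels. For the second step, \citet{eng2015} use the
density of $\mu$, a mixed derivative of order $k+1$. \citet{eng2014}, who treat
general max-stable processes, use a Poisson point process representation, which
for the H\"usler-Reiss model they take from \citet{kab2011}. Later work has
streamlined the individual steps. \citet{seg2020} proves that convergence to
$\mu$ is equivalent to the conditional limit relations for the single
components. Once a Gaussian representation of $\mu$ is available, exponential
tilting quickly gives the law of the limiting increments; see \citet{dom2016}
and the recent accounts of \citet{hen2026} and \citet{mol2026}.

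\medskip

In this note we deduce the theorem directly from the formula that defines the
H\"usler-Reiss distribution function $H_\Lambda$. Given that the component with
index $0$ exceeds a threshold, the distribution function of the observation,
centered at that threshold, tends to
\begin{align*}
  \log H_\Lambda(x,\ybf)-\log H_\Lambda(0,\ybf),\qquad x\geq0,\ \ybf\in\R^k.
\end{align*}
Now $\log H_\Lambda$ is an alternating sum over sets of indices. The terms
without the index $0$ cancel in the difference, and the others form the
inclusion-exclusion expansion of a single probability, from which the Gaussian
limit can be read off. No exponent measure, point process, multivariate density
or change of measure is needed.

Both ingredients have classical origins. Writing an exceedance limit as a
difference of logarithms of a max-stable distribution function is the device of
\citet{roo2006}, applied here to a different conditioning event. An
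infinitesimal version, for a vector that is itself max-stable, is due to
\citet{hef2004}; see Prop.~3.11 in \citet{ase2023}. The alternating sum of
\citet{hue1989} itself stems from inclusion-exclusion, and we undo only the part
of it that involves the index $0$. Our contribution is the observation that these
two facts already prove the theorem.

Section~\ref{sec_HR} collects the definitions. The theorem and the identity
behind it are stated in Section~\ref{sec_incr}, and Section~\ref{sec_disc}
discusses the scope of the argument. Complete proofs are given in the Appendix.

\section{H\"usler-Reiss distributions and their domain of attraction}
\label{sec_HR}

We keep the setting of \citet{eng2015}. Inequalities and products of vectors are
componentwise, $\1$ is a vector of ones of the appropriate length, and $\Phi$ and
$\phi$ are the standard normal distribution function and density.

\subsection{H\"usler-Reiss distributions}

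Fix $k\in\N$. Let $\mathcal D$ be the set of symmetric matrices
$\Lambda=(\lambda_{i,j}^2)_{0\leq i,j\leq k}$, $\lambda_{i,j}\geq0$, with zero
diagonal such that $\xbf^\top\Lambda\xbf<0$ for every non-zero $\xbf$ whose
entries sum to zero. For $\Lambda\in\mathcal D$, $1\leq l\leq k$ and
$\mbf=(m_0,\dots,m_l)$ with $0\leq m_0<\dots<m_l\leq k$, the matrix
\begin{align*}
  \Psi_{l,\mbf}(\Lambda)=2\left(\lambda^2_{m_i,m_0}+\lambda^2_{m_j,m_0}
  -\lambda^2_{m_i,m_j}\right)_{1\leq i,j\leq l}
\end{align*}
is positive definite. Write $S(\mathbf v\,|\,\Psi)$ for the probability that a
centered normal vector with covariance matrix $\Psi$ exceeds $\mathbf v$ in every
component, and put
\begin{align}
  \label{def_h}
  h_{l,\mbf,\Lambda}(v_0,\dots,v_l)=\int_{v_0}^\infty
  S\left\{\left(v_i-z+2\lambda^2_{m_i,m_0}\right)_{1\leq i\leq l}\,\Big|\,
  \Psi_{l,\mbf}(\Lambda)\right\}e^{-z}\,dz
\end{align}
and $h_{0,\mbf,\Lambda}(v_0)=e^{-v_0}$. The distribution of \citet{hue1989} is
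defined by
\begin{align}
  \label{def_H}
  \log H_\Lambda(\xbf)=\sum_{l=0}^k(-1)^{l+1}\sum_{0\leq m_0<\dots<m_l\leq k}
  h_{l,\mbf,\Lambda}(x_{m_0},\dots,x_{m_l}),\qquad \xbf\in\R^{k+1}.
\end{align}
It has standard Gumbel margins. For $k=1$ and $\lambda=\lambda_{0,1}>0$ it takes
the familiar symmetric form, given in the same paper,
\begin{align}
  \label{H_biv}
  -\log H_\Lambda(x,y)=e^{-x}\Phi\left(\lambda+\frac{y-x}{2\lambda}\right)
  +e^{-y}\Phi\left(\lambda+\frac{x-y}{2\lambda}\right),\qquad x,y\in\R.
\end{align}
Nothing else about $H_\Lambda$ enters the proof.

\subsection{Max-domain of attraction}

A random vector $\Xbf=(X^{(0)},\dots,X^{(k)})$ with distribution function $F$ is
in the MDA of $H_\Lambda$ if there are $\mathbf a_n\in(0,\infty)^{k+1}$ and
$\mathbf b_n\in\R^{k+1}$ such that
$F(\mathbf a_n\xbf+\mathbf b_n)^n\to H_\Lambda(\xbf)$ for all $\xbf\in\R^{k+1}$.
Like \citet{eng2015}, we assume that the margins of $\Xbf$ are standard
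exponential. Taking logarithms then gives the usual form of the MDA condition,
\begin{align}
  \label{mda}
  \lim_{t\to\infty}e^t\{1-F(\xbf+t\1)\}=-\log H_\Lambda(\xbf),
  \qquad \xbf\in\R^{k+1}.
\end{align}
For completeness, this standard step is spelled out at the end of the Appendix.

\section{Extremal increments}
\label{sec_incr}

Let $E$ be a standard exponential variable and let
$\Wbf=(W_1,\dots,W_k)\sim\mathcal N(M,\Sigma)$ be independent of $E$, where
\begin{align*}
  \Sigma=\Psi_{k,(0,\dots,k)}(\Lambda),\qquad
  M=-\diag(\Sigma)/2=-2(\lambda^2_{1,0},\dots,\lambda^2_{k,0})^\top.
\end{align*}
The distribution function of $(E,E\1+\Wbf)$ is obtained by varying the first
argument of $\log H_\Lambda$.

\begin{prop}
  \label{prop_diff}
  For all $x\geq0$ and $\ybf\in\R^k$,
  \begin{align}
    \label{key}
    \log H_\Lambda(x,\ybf)-\log H_\Lambda(0,\ybf)
    =\P(E\leq x,\ E\1+\Wbf\leq\ybf).
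  \end{align}
\end{prop}

By \eqref{mda}, the left-hand side is the limit of the distribution function of
$\Xbf-t\1$ given $X^{(0)}>t$. This yields the theorem of \citet{eng2015} on the
increments $\Delta\Xbf=(X^{(1)}-X^{(0)},\dots,X^{(k)}-X^{(0)})$.

\begin{theo}
  \label{thm_main}
  Suppose that $\Xbf$ has standard exponential margins and belongs to the MDA of
  $H_\Lambda$, $\Lambda\in\mathcal D$. The following limits hold as
  $t\to\infty$.
  \begin{enumerate}
  \item For every $k\in\N$,
    \begin{align*}
      \left(X^{(0)}-t,\ \Delta\Xbf\ \big|\ X^{(0)}>t\right)
      \stackrel d\to(E,\Wbf).
    \end{align*}
    In particular,
    $(\Delta\Xbf\,|\,X^{(0)}>t)\stackrel d\to\mathcal N(M,\Sigma)$.
  \item For $k=1$ and $\lambda=\lambda_{0,1}$,
    \begin{align*}
      \left(X^{(1)}-X^{(0)}\ \big|\ X^{(0)}>t\text{ or }X^{(1)}>t\right)
      \stackrel d\to Z,
    \end{align*}
    where $Z$ has the density
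    \begin{align*}
      g_\lambda(s)=\frac1{4\lambda\Phi(\lambda)}\,
      \phi\left(\lambda-\frac{|s|}{2\lambda}\right),\qquad s\in\R.
    \end{align*}
  \end{enumerate}
\end{theo}

\begin{rem}
  In \citet{eng2015} the exceedances are written as
  $X^{(j)}-\log n>-\log u(n)$, where $u(n)>0$ and $u(n)/n\to0$. This is the
  choice $t=\log\{n/u(n)\}$. The joint convergence with the excess $X^{(0)}-t$
  takes no extra work here; it is known from Theorem~2.1 in \citet{eng2014}.
\end{rem}

\begin{rem}
  \label{rem_BR}
  Many authors define the H\"usler-Reiss distribution as a margin of a
  Brown-Resnick process, that is, by
  \begin{align*}
    -\log H_\Lambda(x,\ybf)=\E\max\left(e^{-x},e^{-T}\right),\qquad
    T=\min_{1\leq j\leq k}(y_j-W_j).
  \end{align*}
  Our proof does not use this formula, but it is just as short for a reader who
  starts from it. Distinguishing $T\leq0$ from $T>0$, we see that the left-hand
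  side of \eqref{key} is then
  \begin{align*}
    \E\left\{\max(1,e^{-T})-\max(e^{-x},e^{-T})\right\}
    =\E\left(1-e^{-\min(x,T)}\right)_+=\P(E\leq x,\ E\leq T),
  \end{align*}
  which is the right-hand side. The equivalence of the two definitions is thus
  not needed in either case.
\end{rem}

\section{Discussion}
\label{sec_disc}

The simplification comes from forming the increments last. An event such as
$\{\Delta\Xbf\leq\mathbf s,\ X^{(0)}>t\}$ is not a rectangle, so \eqref{mda} does
not apply to it directly, and this is why the earlier proofs need a limit
measure. The events $\{\Xbf-t\1\leq\xbf,\ X^{(0)}>t\}$ are differences of two
orthants, for which \eqref{mda} suffices. Taking this difference also removes the
terms of \eqref{def_H} with $m_0\geq1$. These are the terms built from increments
with respect to other components, and expressing them through $\Wbf$ is what
would require a change of measure.

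The argument concerns the two conditioning events of Theorem~\ref{thm_main}. For
general conditioning sets and for the spectral density, which \citet{eng2015}
also consider, the exponent measure remains the natural tool.

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop_diff}]
  Consider \eqref{def_H} at $\xbf=(x,\ybf)$ with $x\geq0$. The terms with
  $m_0\geq1$ do not depend on $x$; call their signed sum $R(\ybf)$. The terms
  with $m_0=0$ are indexed by the subsets $J=\{m_1,\dots,m_l\}$ of
  $\{1,\dots,k\}$. The vector $(W_j+2\lambda_{j,0}^2)_{j\in J}$ is centered
  normal with covariance matrix $\Psi_{l,\mbf}(\Lambda)$, so \eqref{def_h} reads
  \begin{align*}
    h_{l,\mbf,\Lambda}\left(x,(y_j)_{j\in J}\right)
    &=\int_x^\infty\P(z+W_j>y_j\text{ for all }j\in J)\,e^{-z}\,dz\\
    &=\P(E>x,\ E+W_j>y_j\text{ for all }j\in J).
  \end{align*}
  This also holds for $J=\emptyset$. Summing over $J$ with the signs
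  $(-1)^{|J|+1}$ gives, by inclusion-exclusion,
  \begin{align*}
    \log H_\Lambda(x,\ybf)=R(\ybf)-\P(E>x,\ E\1+\Wbf\leq\ybf).
  \end{align*}
  Subtracting the same equation at $x=0$ yields \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
  \leavevmode
  \begin{enumerate}
  \item
    Let $t>0$, $x\geq0$ and $\ybf\in\R^k$. Since $\P(X^{(0)}>t)=e^{-t}$,
    relations \eqref{mda} and \eqref{key} give
    \begin{align*}
      \P\left\{\Xbf-t\1\leq(x,\ybf)\ \big|\ X^{(0)}>t\right\}
      &=e^t\left\{F(x+t,\ybf+t\1)-F(t,\ybf+t\1)\right\}\\
      &\to\log H_\Lambda(x,\ybf)-\log H_\Lambda(0,\ybf)\\
      &=\P(E\leq x,\ E\1+\Wbf\leq\ybf).
    \end{align*}
    For $x<0$, the first and the last probability are both zero. The
    distribution functions therefore converge everywhere, so that
    $(\Xbf-t\1\,|\,X^{(0)}>t)\stackrel d\to(E,E\1+\Wbf)$. Applying the continuous
    map $(x,\ybf)\mapsto(x,\ybf-x\1)$ proves the first assertion.

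  \item
    As in \citet{eng2015}, we treat the two signs of $D=X^{(1)}-X^{(0)}$
    separately. Let $C_t=\{\max(X^{(0)},X^{(1)})>t\}$. The maximum equals
    $X^{(0)}$ if $D\leq0$ and $X^{(1)}$ if $D>0$. Hence, for $s\geq0$,
    \begin{align*}
      \P(D\leq-s\,|\,C_t)=\frac{\P(D\leq-s\,|\,X^{(0)}>t)}{e^t\,\P(C_t)},\qquad
      \P(D>s\,|\,C_t)=\frac{\P(-D<-s\,|\,X^{(1)}>t)}{e^t\,\P(C_t)}.
    \end{align*}
    By \eqref{mda} and \eqref{H_biv}, the denominator tends to
    $-\log H_\Lambda(0,0)=2\Phi(\lambda)$. Since \eqref{H_biv} is symmetric, the
    first assertion applies to $(X^{(1)},X^{(0)})$ as well as to
    $(X^{(0)},X^{(1)})$, with the same continuous limit law
    $\mathcal N(-2\lambda^2,4\lambda^2)$ for the increment. Both fractions
    therefore tend to
    \begin{align*}
      \frac1{2\Phi(\lambda)}\,\Phi\left(\lambda-\frac s{2\lambda}\right)
      =\int_{-\infty}^{-s}g_\lambda(r)\,dr=\int_s^\infty g_\lambda(r)\,dr.
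    \end{align*}
    At $s=0$ this equals $1/2$, so $g_\lambda$ is a probability density, and the
    distribution function of $D$ given $C_t$ converges everywhere to that of
    $Z$.\qedhere
  \end{enumerate}
\end{proof}

\begin{proof}[Proof of \eqref{mda}]
  Fix $\xbf\in\R^{k+1}$ and put $n=\lfloor e^t\rfloor$ and
  $\zbf_n=\mathbf a_n\xbf+\mathbf b_n$. For $p_n\in[0,1]$, the convergence
  $p_n^n\to p>0$ implies $n(1-p_n)\to-\log p$. Applied to $F$ and to its margins,
  the definition of the MDA thus gives
  \begin{align*}
    n\{1-F(\zbf_n)\}\to-\log H_\Lambda(\xbf),\qquad
    n\,\P(X^{(j)}>z_{n,j})\to e^{-x_j},\quad 0\leq j\leq k.
  \end{align*}
  The margins are standard exponential and $ne^{-t}\to1$, so
  $n\,\P(X^{(j)}>x_j+t)\to e^{-x_j}$ as well. Consequently,
  \begin{align*}
    n\,|F(\xbf+t\1)-F(\zbf_n)|\leq\sum_{j=0}^k
    n\left|\P(X^{(j)}>x_j+t)-\P(X^{(j)}>z_{n,j})\right|\to0,
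  \end{align*}
  and \eqref{mda} follows.
\end{proof}

\end{document}
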